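\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{OpenProblem}{Open Problem}

\begin{document}
\title{How much do distinct features help?\\ Sharp rates for two-layer networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Laakom et al.\ bounded the excess risk of least-squares two-layer networks with diverse hidden features. Their bound has order $N^{-1/2}$ in the sample size, and diversity changes it by at most a constant factor. Under the same assumptions we prove the rate $\sqrt{\eps/N}+1/N$, where $\eps$ measures the distance from maximal diversity. For clipped networks our bound is minimax optimal up to an absolute constant when the activation is ReLU. The proof also lowers the factor $\log^3N$ in the general bound of Srebro, Sridharan and Tewari for smooth losses to $\log^2N$, which we show to be optimal.
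\end{abstract}

\section{Introduction}
A two-layer neural network maps its input to $M$ features and combines them linearly:
\[
f(x)=\sum_{m=1}^M v_m\phi_m(x),\qquad \phi_m(x)=\rho(w_m\cdot x).
\]
Experiments indicate that networks overfit less when their features are not redundant \cite{cogswell}. To explain this, Laakom, Raitoharju, Iosifidis and Gabbouj \cite{laakom} considered norm-bounded networks that satisfy, at every input,
\begin{equation}\label{div}
\frac1{2M(M-1)}\sum_{i\ne j}\big(\phi_i(x)-\phi_j(x)\big)^2\ge d_{\min}^2 .
\end{equation}
Let $C_2$, $C_4$ and $C_5$ be their bounds on the labels, the output weights and the features (see Section \ref{main}), and put
\[
B_0=MC_4C_5,\quad B=B_0+C_2,\quad t=\log\frac2\delta,\quad
\eps=1-\frac{4(M-1)d_{\min}^2}{MC_5^2}.
\]
We call $\eps\in[0,1]$ the \emph{diversity deficit}. Their main theorem compares the empirical risk minimizer $\hat f$ with the best network $f^*$. With probability at least $1-\delta$,
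\begin{equation}\label{old}
L(\hat f)-L(f^*)\le(\sqrt{\mathcal J}+C_2)\frac A{\sqrt N}+\frac12(\sqrt{\mathcal J}+C_2)^2\sqrt{\frac{2t}N},
\end{equation}
where, in our notation, $\mathcal J=B_0^2(3+\eps)/4$ and $4B_0\le A\le8B_0$. The right side has order $B^2\sqrt{t/N}$ at every level of diversity.

The strongest dimension-free bound that we know for this estimator ignores diversity. It comes from the theorem of Srebro, Sridharan and Tewari \cite{sst}, and its worst-case order is
\begin{equation}\label{sst}
C_2B\sqrt{\frac{t+\log^3N}N}+B^2\,\frac{t+\log^3N}N .
\end{equation}

\noindent\textbf{Our contributions:} We improve both bounds without adding any assumption.
\begin{itemize}
\item Theorem \ref{t1} replaces the factor $C_2$ in \eqref{sst} by $\sqrt{C_2\min\{C_2,\eps B\}}$, and $\log^3N$ by $\eps\log^2(2+\min\{\eps B/C_2,N\})$. If $C_2$ and $B_0$ are comparable, the bound has order $B^2(\sqrt{\eps t/N}+t/N)$.
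\item Theorems \ref{t2} and \ref{t3} determine the dimension-free minimax rate. For ReLU networks of even width with $C_2\le B_0$ it is, up to absolute constants,
\begin{equation}\label{minimax}
\min\Big\{C_2^2,\ \ C_2B\min\{\eps,\sqrt{\eps/N}\}+C_2^2/N\Big\}.
\end{equation}
\item Theorem \ref{t4} replaces $\log^3N$ by $\log^2N$ in the excess risk bound of \cite{sst}, for arbitrary classes and smooth losses. Theorem \ref{t5} shows that $\log^2N$ cannot be lowered.
\end{itemize}

\noindent\textbf{Outline of the paper:} Section \ref{pre} collects standard tools. Section \ref{main} proves the bounds for two-layer networks and discusses earlier work. Section \ref{ext} treats other losses and classes, and Section \ref{disc} describes what remains open.

\section{Preliminaries}\label{pre}
The sample $S=(x_i,y_i)_{i\le N}$ is i.i.d. For a loss $l$, write $l_f(x,y)=l(f(x),y)$ and $L(f)=\E l_f$. An \emph{ERM} is any minimizer of $\sum_il_f(x_i,y_i)$ over the class. For a function $u$, let $\|u\|=(\E u^2)^{1/2}$ and $\nu(u)=\E u-\frac1N\sum_iu(x_i,y_i)$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $C$ involve only absolute constants. We assume that minimizers exist and that classes are pointwise separable. Both hold for the networks of Section \ref{main}, by compactness.

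\begin{definition}
For a bounded set $T\subset\R^n$ and a standard Gaussian vector $g$, let
\[
G(T)=\E\sup_{u\in T}g\cdot u,\qquad
\beta(T)=\sup_{\|a\|_2\le1}\E\sup_{u\in T}\sum_ig_ia_iu_i .
\]
\end{definition}
Both are subadditive under sums of sets, and $G(T)\le\sqrt n\,\beta(T)$. We recall the Sudakov--Fernique inequality, a consequence of Gaussian concentration, symmetrization, and Talagrand's inequality.

\begin{lemma}[\cite{blm,lt}]\label{std}
\begin{enumerate}
\item[(a)] If $\|u_s-u_{s'}\|_2\le\|u'_s-u'_{s'}\|_2$ for all indices $s,s'$, then $G(\{u_s\})\le G(\{u'_s\})$. In particular, coordinatewise $K$-Lipschitz maps multiply $G$ and $\beta$ by at most $K$.
\item[(b)] If $T_1,\dots,T_k$ lie in the Euclidean ball of radius $R$, then $G(\bigcup_jT_j)\le\max_jG(T_j)+R\sqrt{2\log k}$.
\item[(c)] Let $Z=\sup_{u\in U}|\nu(u)|$. If $0\in U$, then $\E Z\lesssim\E G(U|_S)/N$.
\item[(d)] If $|u|\le b$ and $\|u\|\le r$ for all $u\in U$, then $Z\lesssim\E Z+r\sqrt{s/N}+bs/N$ with probability at least $1-e^{-s}$.
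\end{enumerate}
\end{lemma}

We use the localization argument of \cite{bbm} in the following form.

\begin{lemma}\label{loc}
Let $f^\circ$ minimize $L$ over a class, and let $\xi_f=l_f-l_0$ for a fixed function $l_0$. Suppose that numbers $d(f),\sigma,e\ge0$, $\tau>0$ and $\Delta\ge\tau\sqrt{t/N}$ satisfy
\begin{gather*}
|\xi_f|\lesssim\tau^2,\qquad\|\xi_f\|\lesssim\tau d(f),\qquad d(f)^2\lesssim L(f)-L(f^\circ)+\sigma^2,\\
\E\sup_{d(f)\le r}|\nu(\xi_f)|\lesssim e+r\Delta\quad\text{for all }r\ge\sigma+\Delta .
\end{gather*}
Then, with probability at least $1-\delta$, every ERM has $L(\hat f)-L(f^\circ)\lesssim e+\sigma\Delta+\Delta^2$.
\end{lemma}
\begin{proof}
Let $r_j=2^j(\sigma+\Delta+\sqrt e)$ and $Z_j=\sup_{d(f)\le r_j}|\nu(\xi_f)|$. Apply Lemma \ref{std}(d) with $s=t+j$. With probability at least $1-\delta$, we get $Z_j\lesssim e+(1+j)r_j\Delta$ for all $j\ge0$. Take the least $j\ge0$ with $d(\hat f),d(f^\circ)\le r_j$. Then $L(\hat f)-L(f^\circ)\le2Z_j$. If $j\ge1$, minimality gives $4^jr_0^2\lesssim Z_j+\sigma^2\lesssim(1+j)2^jr_0^2$. Hence $j\lesssim1$, and the excess risk is $\lesssim e+r_0\Delta$. \qed
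\end{proof}

\section{How much distinct features help}\label{main}
We keep the setting of \cite{laakom}, with $M\ge2$ and positive constants $C_1,\dots,C_5$:
\begin{itemize}
\item The inputs lie in a Borel set $\X\subset\R^D$, with $\|x\|_2\le C_1$, and $|y|\le C_2$.
\item The activation $\rho$ is nonnegative and $L_\rho$-Lipschitz, and $C_5=L_\rho C_1C_3+\rho(0)$.
\item A first layer $W=(w_m)$ is \emph{admissible} if $\|w_m\|_2\le C_3$ for all $m$ and \eqref{div} holds on $\X$. At least one such $W$ exists.
\item The class $\F$ consists of the networks with admissible $W$ and $\|v\|_\infty\le C_4$.
\item The loss is $\frac12(f(x)-y)^2$, and $f^*$ minimizes $L$ over $\F$.
\end{itemize}
Let $[s]_\tau$ denote $s$ clipped to $[-\tau,\tau]$. We treat the classes $\F_\tau=\{[f]_\tau:f\in\F\}$ for $\tau\in\{B,C_2\}$ together; note that $\F_B=\F$. Put
\[
\sigma=\sqrt{C_2\min\{C_2,\eps B\}},\qquad\eps_0=10^{-3}.
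\]
The proof has three steps. We first show that a small deficit makes all networks nearly constant on the cells of one fixed partition. We then deduce that the risk is nearly strongly convex and that the nonconstant parts have small complexity. Finally, we control the squares of these parts.

Divide $x,w_m,v$ by $C_1,C_3,C_4$. Put $\psi(s)=\rho(C_1C_3s)/C_5$ and $\alpha=L_\rho C_1C_3/C_5\le1$. Then $\psi$ is $\alpha$-Lipschitz, and $0\le\psi(s)\le1-\alpha(1-|s|)$ on $[-1,1]$. Write $\psi_m(x)=\psi(w_m\cdot x)$ and let $\av\cdot$ be the average over $m$, so that $f=B_0\av{v_m\psi_m}$. Condition \eqref{div} says that $\av{\psi_m^2}-\av{\psi_m}^2\ge(1-\eps)/4$, that is,
\begin{equation}\label{id}
\av{\psi_m(1-\psi_m)}+\big(\av{\psi_m}-\tfrac12\big)^2\le\eps/4\quad\text{on }\X.
\end{equation}

\begin{lemma}\label{geo}
Let $\eps\le\eps_0$. There is a partition of $\X$ into one or two parts $\X_k$, with points $z_k\in\X_k$, such that every admissible $W$ satisfies
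\begin{enumerate}
\item[(i)] $\av{|\psi_m(x)-\psi_m(z_k)|}\le100\eps$ for $x\in\X_k$;
\item[(ii)] $\av{\min\{\psi_m(z_1),\psi_m(z_2)\}}\le100\eps$, if there are two parts.
\end{enumerate}
Each part splits into at most two \emph{cells}, within which $\alpha\|x-x'\|_2\le100\sqrt\eps$.
\end{lemma}
\begin{proof}
Suppose that $\|w\|_2\le1$ and $\psi(w\cdot x),\psi(w\cdot x')\ge1-\eta$. Let $s,s'\in\{\pm1\}$ be the signs of $w\cdot x$ and $w\cdot x'$. Then $\alpha(1-|w\cdot x|)\le\eta$, so $\alpha^2\|x-sw\|_2^2\le2\eta$, and likewise for $x'$. Therefore
\begin{equation}\label{cap}
\alpha\|x-ss'x'\|_2\le2\sqrt{2\eta},\qquad\psi(s),\psi(s')\ge1-2\eta .
\end{equation}
Call $x,x'$ \emph{similar} if such a $w$ exists for $\eta=1/200$. For any $w'$ in the unit ball, put $a=\psi(w'\cdot x)$ and $a'=\psi(w'\cdot x')$.

We claim that $|a-a'|\le1-\eta$ for similar points. If $s=s'$, then \eqref{cap} gives $|a-a'|\le0.2$. If $s\ne s'$, we may assume $a\ge1-\eta$, since the claim is clear when both values are smaller. Then $\alpha(1-|w'\cdot x'|)\le\eta+0.2$ and $\psi(\pm1)\ge1-2\eta$, so $a'\ge0.78$. This proves the claim. Since
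\[
|a-a'|(1-|a-a'|)\le a(1-a)+a'(1-a'),
\]
\eqref{id} gives $\av{|\psi_m(x)-\psi_m(x')|}\le100\eps$ for similar points.

For dissimilar points, $\min\{a,a'\}<1-\eta$, so $\eta\min\{a,a'\}\le a(1-a)+a'(1-a')$. Hence $\av{\min\{\psi_m(x),\psi_m(x')\}}\le100\eps$. The sum of three numbers in $[0,1]$ is at most $1$ plus the sum of their pairwise minima. Three pairwise dissimilar points would thus give $\frac32(1-\sqrt\eps)\le1+300\eps$, which is false. Let the $z_k$ be a maximal set of pairwise dissimilar points, and assign every other point to a similar $z_k$. This gives (i) and (ii).

Finally, fix an admissible $W$ and $x\in\X_k$. We have $\av{\psi_m(z_k)}\ge1/3$ and
\[
\big\langle\psi_m(z_k)\big(1-\psi_m(z_k)+|\psi_m(x)-\psi_m(z_k)|\big)\big\rangle\le101\eps .
\]
So some $m$ has $\psi_m(x),\psi_m(z_k)\ge1-303\eps$. By \eqref{cap}, $\alpha\|x\mp z_k\|_2\le50\sqrt\eps$ for one of the two signs. Split $\X_k$ according to that sign. \qed
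\end{proof}

For $\eps\le\eps_0$, let $\Pi$ be the conditional expectation given the cell of $x$, ignoring cells of probability zero. For $\eps>\eps_0$, let $\Pi=0$. The class $\F_\tau$ need not be convex, and the next lemma substitutes for convexity.

\begin{lemma}\label{curv}
Let $L_\tau=\min_{\F_\tau}L$. There is a function $q=\Pi q$ with $|q|\le C_2$ such that $\|f-q\|^2\lesssim L(f)-L_\tau+\sigma^2$ for all $f\in\F_\tau$.
\end{lemma}
\begin{proof}
Put $E=L(f)-L_\tau$. Since $0\in\F_\tau$, we have $\|f-y\|\le C_2+\sqrt{2E}$. If $\eps>\eps_0$ or $\eps B\ge C_2$, then $\sigma\gtrsim C_2$ and $q=0$ works.

Otherwise let $W$ be the first layer of $f$, and put $p_k=\av{\psi_m(z_k)}\ge1/3$ and $b=300\eps B_0$. Then $b^2\lesssim bC_2\lesssim\sigma^2$. Let $K$ be the convex set of functions equal on each $\X_k$ to a constant $c_k$ with $|c_k|\le\min\{\tau,B_0p_k\}$. By (i), $f$ is uniformly within $b$ of some $g\in K$.

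Conversely, each member of $K$ is uniformly within $b$ of a member of $\F_\tau$. To see this, set $v_m=c_k/(B_0p_k)$, where $k$ maximizes $\psi_m(z_k)$. By (ii) the resulting network is within $200\eps B_0$ of $c_k$ at $z_k$, and by (i) it is within $b$ on $\X_k$. Clipping does not increase this error.

Let $\mu_k=\E[y\mid x\in\X_k]$, or $0$ if $\X_k$ is null. The risk is minimized over $K$ by the function $q_W$ with values $[\mu_k]_{B_0p_k}$. Let $q$ have values $[\mu_k]_{B_0/2}$. By \eqref{id}, $|q_W-q|\le B_0\sqrt\eps/2$, and $q_W=q$ unless $B_0\le3C_2$. Hence $\|q_W-q\|\le\sigma$. The two approximations give
\[
L(g)\le L(f)+b(C_2+\sqrt{2E})+b^2/2,\qquad L_\tau\le L(q_W)+bC_2+b^2/2 .
\]
By convexity of $K$, $\frac12\|g-q_W\|^2\le L(g)-L(q_W)\lesssim E+\sigma^2$. The triangle inequality finishes the proof. \qed
\end{proof}

\begin{lemma}\label{res}
Let $\Hc=\{f-\Pi f:f\in\F_\tau\}$. For an absolute constant $C$, every $h\in\Hc$ and every sample $S$ satisfy
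\[
|h|\le b:=C\min\{\eps B,\tau\},\qquad\beta(\Hc|_S)\le\beta:=CB\min\{\sqrt\eps,\eps\sqrt N\}.
\]
\end{lemma}
\begin{proof}
The first bound follows from Lemma \ref{geo}(i), or is trivial if $\eps>\eps_0$. It implies $\beta(\Hc|_S)\le b\sqrt N$. It remains to prove $\beta(\Hc|_S)\lesssim B\sqrt\eps$ for $\eps>0$. Fix $a$ with $\|a\|_2=1$. For $\eps>\eps_0$ it suffices to note that, by contraction,
\[
\E\sup_w\Big|\sum_ig_ia_i\psi(w\cdot x_i)\Big|\le1+2\,\E\Big\|\sum_ig_ia_ix_i\Big\|_2\le3 .
\]

Let $\eps\le\eps_0$. By subadditivity we may assume that all $x_i$ lie in one cell. Fix a point $z$ of that cell, and for $\|w\|_2\le1$ put
\[
D_i(w)=\psi(w\cdot x_i)-\psi(w\cdot z),\quad X_w=\sum_ig_ia_iD_i(w),\quad V_w=\sum_ia_i^2D_i(w)^2 .
\]
Lemma \ref{geo} gives $|D_i(w)|\lesssim\sqrt\eps$, and $\av{|D_i(w_m)|}\lesssim\eps$ for admissible $W$. Thus $V_w\lesssim\eps$ and $\av{V_{w_m}}\lesssim\eps^{3/2}$.

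Cut the unit ball into at most $3/\sqrt\eps$ slabs on which $w\cdot z$ varies by at most $\sqrt\eps$. We have
\[
|D_i(w)-D_i(w')|\le\alpha|(w-w')\cdot(x_i-z)|+2|(w-w')\cdot z| .
\]
By Lemma \ref{std}(a), the expected supremum of $X_w$, or of $-X_w$, over one slab is $\lesssim\alpha\E\|\sum_ig_ia_i(x_i-z)\|_2+\sqrt\eps\lesssim\sqrt\eps$. By Lemma \ref{std}(b),
\[
\E\sup_{V_w\le\theta}|X_w|\lesssim\sqrt\eps+\sqrt{\theta\log(1/\eps)}\qquad(\theta>0).
\]
In an admissible $W$, the fraction of units with $V_{w_m}>\eps^{5/4}$ is $\lesssim\eps^{1/4}$. Therefore
\[
\E\sup_W\av{|X_{w_m}|}\lesssim\sqrt\eps+\eps^{5/8}\sqrt{\log(1/\eps)}+\eps^{1/4}\sqrt{\eps\log(1/\eps)}\lesssim\sqrt\eps .
\]
So the set of vectors $u=(f(x_i)-f(z))_i$, $f\in\F$, has $\beta\lesssim B_0\sqrt\eps$. Their entries are bounded by $b'=200\eps B_0$.

Clipping turns $u_i$ into $[\gamma+u_i]_\tau-[\gamma]_\tau$, where $\gamma=f(z)$. The increments of this expression are at most $|u_i-u_i'|+|\chi(\gamma)-\chi(\gamma')|$, where
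\[
\chi(\gamma)=\int_0^\gamma\mathbf1\big\{\big||s|-\tau\big|\le b'\big\}\,ds\in[-2b',2b'].
\]
By Lemma \ref{std}(a), the new vectors have $\beta\lesssim B_0\sqrt\eps+b'$. Centering at the cell mean instead of at $z$ adds a constant of modulus at most $b'$, which costs at most $b'$. \qed
\end{proof}

We turn to the squares. The next two lemmas do not involve networks.

\begin{lemma}\label{sparse}
Let $\beta\ge1$, $0<m\le n$ and $0<s\le1$. Suppose that $T\subset[0,1]^n$ has $\beta(T)\le\beta$ and that each $u\in T$ has at most $m$ nonzero entries. Then
\[
G(\{(u-s)_+:u\in T\})\lesssim\beta s^{-2}\sqrt{m\log(2n/m)} .
\]
\end{lemma}
\begin{proof}
We first bound a packing number. Let $k=\lceil(6144\beta/s^2)^2\rceil$ and $\|z\|_*=\sup_{u,u'\in T}z\cdot(u-u')$. For $u\in T$, let $P_u$ be the distribution on $\{0,\dots,n\}$ with $P_u(i)=u_i/m$ for $i\ge1$. For a tuple $(i_1,\dots,i_k)$, put $Z=\frac mk\sum_je_{i_j}$, where $e_0=0$. Under $P_u^k$ the mean of $Z$ is $u$. Symmetrization and comparison of signs with Gaussians give
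\[
\E\|Z-u\|_*\le\frac{\sqrt{2\pi}\,m}k\,\E\Big\|\sum_jg_je_{i_j}\Big\|_*\le\frac{6m\beta}{\sqrt k}.
\]
The last step uses the definition of $\beta(T)$, with $ka_i^2$ the multiplicity of $i$ in the tuple. Hence the set $A_u$ of tuples with $\|Z-u\|_*\le12m\beta/\sqrt k$ has $P_u^k(A_u)\ge1/2$.

Let $P(0)=1/2$ and $P(i)=1/(2n)$ for $i\ge1$. Then $P_u\le(2n/m)P$, so $P^k(A_u)\ge\frac12(m/2n)^k$. If $A_u$ meets $A_{u'}$, then $\|u-u'\|_2^2\le\|u-u'\|_*\le ms^2/256$. A maximal separated subset therefore splits $T$ into at most $2(2n/m)^k$ pieces, each within squared distance $ms^2/256$ of a center in $T$.

Let $\Gamma(m,s)$ be the supremum of the quantity to be bounded over all allowed $T$. Consider one piece, and let $I$ be the support of its center. The coordinates in $I$ contribute at most $\beta\sqrt m$. Outside $I$, a vector $u$ of the piece has at most $m/64$ entries above $s/2$, and $(u-s)_+=((u-s/2)_+-s/2)_+$. So those coordinates contribute at most $\Gamma(m/64,s/2)$. Lemma \ref{std}(b) with $R=\sqrt m$ yields
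\[
\Gamma(m,s)\le\Gamma(m/64,s/2)+C\beta s^{-2}\sqrt{m\log(2n/m)} .
\]
Since $\Gamma(m,s)=0$ for $m<1$, iteration gives
\[
\Gamma(m,s)\le C\beta s^{-2}\sqrt m\sum_{j\ge0}2^{-j}\sqrt{\log(2n/m)+j\log64},
\]
which proves the lemma. \qed
\end{proof}

\begin{lemma}\label{sq}
Let $\Hc\ni0$ be a class with $|h|\le b$ and $\|h\|\le r$, where $r>0$. Suppose that $\beta\ge b$ and $\beta(\Hc|_S)\le\beta$ for all samples $S$. Then, with $\lambda_r=\log(2+b/r)$,
\[
\E\sup_{h\in\Hc}|\nu(h^2)|\lesssim\frac{r\beta\lambda_r}{\sqrt N}+\frac{\beta^2\lambda_r^2}N .
\]
\end{lemma}
\begin{proof}
We claim that if $T\subset[0,b]^N$ has $\beta(T)\le\beta$ and $\|u\|_2\le r\sqrt N$ on $T$, then
\begin{equation}\label{det}
G(\{(u_i^2)_i:u\in T\})\lesssim\beta r\lambda_r\sqrt N .
\end{equation}
Let $Z=\sup_h|\nu(h^2)|$. Applying \eqref{det} to the vectors $|h|$ on the sample, with $\sqrt{r^2+Z}$ in place of $r$, gives $\E Z\lesssim\beta\lambda_r\sqrt{(r^2+\E Z)/N}$. The lemma follows by solving for $\E Z$.

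If $b\le2r$, then \eqref{det} follows by contraction. Otherwise put $s_j=2^jr$, and let $J\ge1$ be least with $s_{J+1}\ge b$. Then $J\lesssim\lambda_r$, and for $0\le s\le b$,
\[
s^2=\min\{s,s_1\}^2+\sum_{j=1}^J\varphi_j(s),\qquad\varphi_j(s)=\min\{s,s_{j+1}\}^2-\min\{s,s_j\}^2 .
\]
The first term contributes at most $4r\beta\sqrt N$.

Let $n_j(u)$ count the entries of $u$ above $s_{j-1}$. Let $k_j(u)$ be the least positive integer with $s_{j-1}^2n_j\le k_jNr^2/J$; then $k_j\le J$. Since $\sum_js_{j-1}^2n_j\le\frac43Nr^2$, we have $\sum_jk_j\le3J$. So there are at most $8^J$ profiles $(k_j)$. By Lemma \ref{std}(b) we may fix the profile, at a cost $\lesssim br\sqrt{NJ}$.

The vectors $\tilde u=\min\{(u-s_{j-1})_+/(3s_{j-1}),1\}$ now have at most $m_j=k_jN4^{1-j}/J$ nonzero entries, and $\log(2N/m_j)\lesssim J$. Lemma \ref{sparse} applies to them with the constant $\beta/s_{j-1}\ge1$. Also, $\varphi_j(u_i)$ is a $Cs_j^2$-Lipschitz function of $(\tilde u_i-1/3)_+$. Level $j$ therefore contributes $\lesssim\beta s_j\sqrt{m_jJ}\lesssim\beta r\sqrt{Nk_j}$. As $\sum_j\sqrt{k_j}\le3J$, this proves \eqref{det}. \qed
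\end{proof}

We can now prove the main result and its version for clipped networks.

\begin{theorem}\label{t1}
Let $\sigma=\sqrt{C_2\min\{C_2,\eps B\}}$ and $\lambda=\log(2+\min\{\eps B/C_2,N\})$. With probability at least $1-\delta$, every ERM $\hat f$ over $\F$ satisfies
\[
L(\hat f)-L(f^*)\lesssim\sigma B\sqrt{\frac{t+\eps\lambda^2}N}+B^2\,\frac{t+\eps\lambda^2}N .
\]
\end{theorem}

\begin{theorem}\label{t2}
With probability at least $1-\delta$, every ERM $\tilde f$ over the clipped class $\F_{C_2}$ satisfies
\[
L(\tilde f)-L(f^*)\lesssim\min\Big\{C_2^2,\ \ C_2B\min\{\eps,\sqrt{\eps t/N}\}+C_2^2\,t/N\Big\}.
\]
\end{theorem}

\begin{proof}[of both theorems]
We apply Lemma \ref{loc} to $\F_\tau$, with $l_0=l_q$ and $d(f)=\|f-q\|$. Its first three conditions follow from $|\xi_f|\le2\tau|f-q|$ and Lemma \ref{curv}.

Write $f-q=\gamma+h$, where $\gamma=\Pi f-q$ and $h=f-\Pi f$ are orthogonal. If $d(f)\le r$, then $\|h\|\le r$, and on a cell of probability $P_k$ the constant value of $\gamma$ has modulus at most $\min\{2\tau,r/\sqrt{P_k}\}$. For $\eps>\eps_0$ we have $\gamma=0$. Expand
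\[
\xi_f=\big(\gamma(q-y)+\tfrac12\gamma^2\big)+\gamma h+(q-y)h+\tfrac12h^2 .
\]
We bound the expected supremum of $|\nu|$ for each of the four terms, with $b,\beta$ from Lemma \ref{res}. Let $\mathbf1_k$ be the indicator of a cell.
\begin{itemize}
\item We have $\E|\nu((q-y)\mathbf1_k)|\le2C_2\sqrt{P_k/N}$ and $\E|\nu(\mathbf1_k)|\le\sqrt{P_k/N}$. There are at most four cells, so the first term gives $\lesssim\tau r/\sqrt N$.
\item By Lemma \ref{std}(c), $\E\sup_h|\nu(h\mathbf1_k)|\lesssim\beta\sqrt{P_k/N}$. So the second gives $\lesssim r\beta/\sqrt N$.
\item By Lemma \ref{std}(c), the third gives $\lesssim C_2\beta/\sqrt N$.
\item By Lemma \ref{sq}, the fourth gives $\lesssim r\beta\lambda_r/\sqrt N+\beta^2\lambda_r^2/N$.
\end{itemize}
Put $\Lambda=\lambda$ if $\tau=B$, and $\Lambda=1$ if $\tau=C_2$. Let $\Delta=(\tau\sqrt t+\beta\Lambda)/\sqrt N$ and $r\ge\sigma+\Delta$. If $\tau=C_2$ or $\eps B\le C_2$, then $b\lesssim\sigma$. Otherwise $b/r\lesssim\min\{\eps B/C_2,\sqrt N\}$. In both cases $\lambda_r\lesssim\Lambda$. Clipping does not increase the loss, so $L_\tau\le L(f^*)$. Lemma \ref{loc} thus bounds the excess risk over $f^*$ by a constant times
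\[
C_2\beta/\sqrt N+\sigma\Delta+\Delta^2 .
\]
For $\tau=B$ this proves Theorem \ref{t1}, because $\beta\lesssim B\sqrt\eps$ and $C_2\sqrt\eps\le\sigma$.

For $\tau=C_2$, put $\omega=B\min\{\eps,\sqrt{\eps t/N}\}\gtrsim\beta/\sqrt N$. The loss is at most $2C_2^2$, so we may assume $\omega\le C_2$. From $\sigma^2\le C_2B\eps\le B^2\eps$ we get
\[
\sigma C_2\sqrt{t/N}\le\min\big\{\sigma^2+C_2^2t/N,\ C_2B\sqrt{\eps t/N}\big\}\le C_2\omega+C_2^2t/N .
\]
The other terms are also $\lesssim C_2\omega+C_2^2t/N$, since $\sigma,\omega\le C_2$. \qed
\end{proof}

We have $\sigma\lambda\lesssim B$ and $\lambda^2\lesssim\sqrt N$. Hence, in the nontrivial range $t\le N$, Theorem \ref{t1} is never worse than \eqref{old} or \eqref{sst} by more than an absolute constant. Both theorems integrate to bounds in expectation, with $t$ replaced by $1$. We now prove lower bounds.

\begin{theorem}\label{t3}
Let $\rho$ be ReLU with $L_\rho=1$, let $C_2\le B_0$, and suppose that $M$ is even or $\eps\ge2/M^2$. For every $N$, each statement below holds for some dimension $D$ and some finite $\X$ with $\F\ne\emptyset$.
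\begin{enumerate}
\item[(a)] Every learning rule has, for some distribution, expected excess risk at least a constant times \eqref{minimax}.
\item[(b)] For some distribution, some ERM over $\F$ has expected excess risk $\gtrsim B^2/N$.
\item[(c)] Let $M=4$, $0<\eps\le\eps_1$ and $N\ge B^2/\sigma^2$, where $\eps_1>0$ is an absolute constant. Every rule with output in $\F$ has, for some distribution, expected excess risk $\gtrsim\sigma B/\sqrt N$.
\end{enumerate}
\end{theorem}
\begin{proof}
By scaling, take $C_1=C_3=C_4=1$. We use Le Cam's method \cite[Ch.~2]{tsy} as follows. Suppose that two distributions have Kullback--Leibler divergence $\lesssim1/N$, and that every output has nonnegative excess risk under both and at least $\Gamma$ under one. Then every rule has expected excess risk $\gtrsim\Gamma$ under one of them.

For (a) and (b) we use two groups of identical units, of sizes $\lfloor M/2\rfloor$ and $\lceil M/2\rceil$. If their outputs differ by at least $1-\eps/4$ on $\X$, the variance across units is at least $(1-\eps/2)^2/4$, so the layer is admissible.

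(b) Take $\X=\{\pm e_0\}$ and weights $\pm e_0$. Then $\F$ contains every function bounded by $B_0/3$. Let $y=0$ and give $-e_0$ probability $1/(2N)$. With probability at least $1/2$ this point is not sampled. The function with $f(e_0)=0$ and $f(-e_0)=B_0/3$ is then an ERM.

(a) For the term $C_2^2/N$, use the same $\X$ with $x=e_0$, and apply Le Cam's method to labels $\pm C_2$ with the two means $\pm C_2/(4\sqrt N)$.

For the other term let $\eps>0$, and put
\[
\theta=\frac\eps8,\quad n=\max\{4N,\lceil16/\eps\rceil\},\quad\mu=\frac{C_2}{32},\quad a=\min\Big\{\mu,\frac{B_0}2\sqrt{\theta/n}\Big\}.
\]
Then $an\ge16\mu$. Choose $\omega\in\{\pm1\}^n$ uniformly. To generate an example, draw $(i,j)$ uniformly from $[n]^2$ and set
\[
x=\sqrt{1-\theta}\,e_0+\sqrt\theta\,(e_i+e_j)/2,\qquad y=\mu\omega_i\omega_j .
\]
The weights $e_0$ and $n^{-1/2}\sum_i\omega_ie_i$ are admissible, since $\sqrt{1-\theta}-\sqrt{\theta/n}\ge1-2\theta$. So $\F$ contains $a\mathbf1\{\omega_i=\omega_j=1\}$, and $\E_\omega L(f^*)\le\mu^2/2-a\mu/8$.

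View the sampled pairs as edges on $[n]$. The expected number of simple paths of length $k$ from a vertex is at most $(2N/n)^k\le2^{-k}$. A fresh pair is therefore connected with probability at most $2/n$. If it is not connected, flipping $\omega$ on the component of $i$ preserves the sample and flips the fresh label. Every rule thus has average risk at least $\mu^2/2-\mu^2/n$. Its average excess risk is at least $a\mu/16$, and $a\asymp\min\{C_2,B\eps,B\sqrt{\eps/N}\}$. The better of the two constructions gives (a).

(c) Here $B\asymp1$. Let $\eta=c\min\{\eps,C_2\}$ for a small absolute $c>0$. We write $o(1)$ for terms that vanish uniformly as $c,\eps_1\to0$. The inputs are $x_\pm=\sqrt{1-\eta^2}\,e_1\pm\eta e_2$, with labels $\pm C_2$, and $e_2$, with label $0$. Their probabilities are proportional to $\frac12,\frac12,p$, where $p=\theta C_2\eta$ and $\theta\in[0.44,0.56]$. Writing $f(x_\pm)=a\pm d$ and $f(e_2)=s$, we have
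\[
\Phi_\theta(f):=\frac{(1+p)L(f)-C_2^2/2}{C_2\eta}=\frac{a^2+d^2}{2C_2\eta}-\frac d\eta+\frac{\theta s^2}2 .
\]
By \eqref{id}, two features are $1-o(1)$ at each input. After relabeling, an admissible layer thus has $w_1,w_2=e_1+o(1)$ and $w_3,w_4=e_2+o(1)$. The difference $\psi_m(x_+)-\psi_m(x_-)$ lies between $0$ and $2\eta\,w_m\cdot e_2$. Hence $s=v_3+v_4+o(1)$ and $d/\eta\le(v_3)_++(v_4)_++o(1)$. It follows that on $\F$,
\begin{equation}\label{phi}
\Phi_\theta(f)\ge-\max\{1,|s|\}+\theta s^2/2-o(1).
\end{equation}
Now take $w_1=w_2=e_1$, $v_1=v_2=0$ and $w^\pm=\sqrt{1-\eta^2}\,e_2\pm\eta e_1$. The choice $(w_3,w_4,v_3,v_4)=(w^+,w^-,1,-1)$ gives $s=0$ and $\Phi_\theta=-1+o(1)$. The choice $(w^+,w^+,1,1)$ gives $s=2-o(1)$ and $\Phi_\theta=2\theta-2+o(1)$. Both are admissible for $c\le1/8$, since their features are within $2\eta$ of a balanced binary vector.

Let $V_0(\theta)$ and $V_1(\theta)$ be the minima of $\Phi_\theta$ over the networks with $|s|\le0.9$ and with $|s|\ge1.1$. By \eqref{phi} and the two examples, $V_0(0.45)>V_1(0.45)$ and $V_0(0.55)<V_1(0.55)$. By continuity they agree at some $\theta_0$ in between.

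Consider $\theta_0\pm\kappa$ with $\kappa=B/(100\sigma\sqrt N)\le0.01$. Since $\partial_\theta\Phi_\theta=s^2/2$, every $f$ with $|s|\ge1.1$ exceeds $\min\Phi_{\theta_0+\kappa}$ by at least $0.2\kappa$. Every $f$ with $|s|\le0.9$ exceeds $\min\Phi_{\theta_0-\kappa}$ by at least $0.2\kappa$. The remaining $f$ have $\Phi_\theta\ge-0.84-o(1)$ by \eqref{phi}, so they exceed both minima by at least $0.1$. The two distributions have divergence $\lesssim C_2\eta\kappa^2\lesssim1/N$, as $C_2\eta\asymp\sigma^2$. Le Cam's method gives expected excess risk $\gtrsim C_2\eta\kappa\asymp\sigma B/\sqrt N$. \qed
\end{proof}

Part (a) matches Theorem \ref{t2}. It also matches Theorem \ref{t1} when $C_2\asymp B_0$. For $M=4$, parts (b) and (c) match Theorem \ref{t1} for all $C_2\le B_0$, provided that $\eps\le\eps_1$ and $\eps\lambda^2\lesssim1$. In particular, clipping is needed for the rate of Theorem \ref{t2}.

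\subsection*{Connection to prior studies}
The setting and the diversity measure are due to Laakom et al.\ \cite{laakom}, who built on the analysis of weight diversity in \cite{xie}. Their proof uses the Rademacher complexity of the whole class. For $\eps\le1/2$ this is $\gtrsim B_0/\sqrt N$, because $\pm B_0\av{\psi_m}\in\F$, so it cannot detect the gain found here. A different pointwise constraint on the features, sparsity of the activations, was recently analyzed up to logarithmic factors in \cite{li}.

For linear predictors, Shamir \cite{shamir} proved lower bounds containing the term $C_2B/\sqrt N$, and \cite{vz} separated constrained least squares from nonlinear predictors. That nonconvexity causes slow rates for the squared loss, as in Theorem \ref{t3}(c), goes back to \cite{lbw}.

The dyadic splitting in Lemma \ref{sq} follows work on restricted isometries by Bourgain and by Haviv and Regev \cite{hr}, where a squared logarithm also appears. Burstein, Iosevich and Krause \cite{bik} recently removed one logarithm for flat orthogonal transforms. These arguments use the structure of an $\ell_1$ ball. Lemma \ref{sparse} assumes only a bound on $\beta(T)$. It applies Maurey's sampling method \cite{pisier} to the coordinates, in the spirit of duality of entropy \cite{bpst}.

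\section{Extensions}\label{ext}
The logarithmic improvement needs neither diversity nor two layers. For any class $\F$, let $\mathcal R_N=\sup_{x_1,\dots,x_N}\E\sup_{f\in\F}\frac1N\sum_i\zeta_if(x_i)$, where the $\zeta_i$ are independent uniform signs.

\subsection{Smooth losses and multi-layer networks}
\begin{theorem}\label{t4}
Let $l(\cdot,y)\ge0$ have an $H$-Lipschitz derivative on $\R$, and let $|l_f-l_{f'}|\le\tau^2$ for $f,f'\in\F$. Put
\[
\lambda=\log\big(2+\min\{N,\tau^2/L(f^*)\}\big),\qquad\Delta=\sqrt H\,\mathcal R_N\lambda+\tau\sqrt{t/N}.
\]
With probability at least $1-\delta$, every ERM has $L(\hat f)-L(f^*)\lesssim\sqrt{L(f^*)}\,\Delta+\Delta^2$.
\end{theorem}
The excess risk bound in \cite[Theorem 1]{sst} has $\log^{3/2}N$ in place of $\lambda$.
\begin{proof}
Fix a sample and $\|a\|_2\le1$, and repeat $x_i$ exactly $\lceil Na_i^2\rceil$ times. This gives at most $2N$ points, so their unnormalized Rademacher average is at most $2N\mathcal R_N$. The signs attached to $x_i$ have a symmetric sum, whose mean modulus is $\gtrsim|a_i|\sqrt N$ by Khintchine's inequality. Jensen's inequality and contraction give $\E\sup_f\sum_i\zeta_ia_if(x_i)\lesssim\sqrt N\mathcal R_N$. Conditioning on the moduli of the Gaussians then gives $\beta(\F|_S)\lesssim\sqrt N\mathcal R_N$.

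Since $|l'|^2\le4Hl$ \cite{sst}, the function $\sqrt{l(\cdot,y)}$ is $\sqrt H$-Lipschitz. So the class $\Hc$ of functions $h_f=\sqrt{l_f}-\sqrt{l_{f^*}}$ has $\beta(\Hc|_S)\le\beta/3$ for all $S$, with $\beta\asymp\sqrt{HN}\mathcal R_N$. It contains $0$, so testing on one coordinate gives $|h_f|\le\beta$. Also $h_f^2\le|l_f-l_{f^*}|$, so $|h_f|\le b:=\min\{\tau,\beta\}$.

Apply Lemma \ref{loc} with $l_0=l_{f^*}$, $d(f)^2=L(f)+L(f^*)$, $\sigma^2=L(f^*)$ and $e=0$. Its first three conditions are immediate. We have $\xi_f=2\sqrt{l_{f^*}}\,h_f+h_f^2$ and $\|h_f\|\le d(f)$. By Lemma \ref{std}(c), the first term contributes $\lesssim\sigma\beta/\sqrt N$. Lemma \ref{sq} bounds the second, and $\lambda_r\lesssim\lambda$ for $r\ge\sigma+\Delta$. The total is $\lesssim r\Delta$. \qed
\end{proof}

The theorem covers binary classification with the logistic loss, where $H=1/4$. It also covers ReLU networks with $P$ layers of Frobenius norms at most $F_1,\dots,F_P$, for which $\mathcal R_N\lesssim C_1\sqrt{P/N}\prod_pF_p$ \cite{grs}.

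\subsection{Optimality of the logarithm}
\begin{theorem}\label{t5}
For every large $N$ there are a finite class of $[0,1]$-valued functions with $\mathcal R_N\le6/\sqrt N$ and a distribution with $L(f^*)=0$ for the squared loss, such that with probability at least $1/2$ some ERM has $L(\hat f)\gtrsim(\log^2N)/N$.
\end{theorem}
\begin{proof}
We build functions with $J\asymp\log N$ levels, in which earlier levels determine the location of later ones. Let $J=4^A$ be the largest power of $4$ with $J^532^J\le N$, and let $k_j=J^34^j$. For $1\le a<A$ put $b_a=J2^{-a}$ and $\theta_a=4\cdot2^{-a}$. Put $b_A=J$, and $\theta_a=4/J$ for $a\ge A$. Then $\sum_{a\le A}b_a\le2J$, $\sum_{a\le J}\theta_a\le8$ and $\theta_a\ge1/J$.

\emph{The class.} A string $u$ has blocks $u^1,\dots,u^J$, where $u^j$ consists of $k_j$ symbols from $\{0,1\}^J$. For $a\le\min\{A,j-1\}$, the first $j-a$ blocks contain $n\le\frac43 4^{-a}Jk_j$ bits. Encode them by $k_j$ symbols of $b_a$ bits each, so that distinct prefixes agree in at most $\theta_ak_j$ positions. Such a code exists by the Gilbert--Varshamov argument: $b_a\theta_a=4\cdot4^{-a}J$, so a random code fails with probability at most $2^{2n+k_j-b_a\theta_ak_j}<1$.

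Let $c_{j,i}(u)\in\{0,1\}^{2J}$ concatenate the $i$th symbols of these codewords, padded with zeros. It depends only on the blocks before $j$. The domain is $[J]\times[k_J]\times\{0,1\}^{2J}\times\{0,1\}^J$, enlarged by unused points to size $\lceil4N/J\rceil$. Let $h_{u,j}$ equal $k_j^{-1/2}$ at the points $(j,i,c_{j,i}(u),u^j_i)$, $i\le k_j$, and vanish elsewhere. These are Euclidean unit vectors, and
\begin{equation}\label{overlap}
h_{u,j}\cdot h_{u',j}\le\theta_{j-i}\quad\text{if $i<j$ and $u,u'$ differ in their first $i$ blocks.}
\end{equation}
The class consists of $0$ and all $h_u=\sum_jh_{u,j}$.

\emph{Its complexity.} Fix a nonnegative unit vector $z$ on the domain, and let $z^j$ be its restriction to level $j$. Call a prefix of $i\ge1$ blocks \emph{heavy} if, for some $j>i$, some continuation $u$ has $z\cdot h_{u,j}>\sqrt{2\theta_{j-i}}\,\|z^j\|_2$. Suppose that $R$ prefixes are heavy for the same pair $(i,j)$, and write $\theta=\theta_{j-i}$. As in the Johnson bound, summing their witnesses and using \eqref{overlap} gives $2\theta R^2\le R+\theta R^2$. So $R\le J$, and at most $J^3$ prefixes are heavy.

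Give the entries of $z$ independent random signs, and consider $|\sum_x\zeta_xz_xh_u(x)|$. Let $i$ be the length of the longest heavy prefix of $u$, or $0$ if there is none. Level $i+1$ contributes at most $1$. The prefix of length $i+1$ is not heavy, so later levels contribute at most $\sum_{j>i+1}\sqrt{2\theta_{j-i-1}}\,\|z^j\|_2\le4$. The first $i$ levels sum to zero or to one of at most $J^3$ fixed vectors with entries at most $k_1^{-1/2}$. The expected maximum of their contribution is at most $\sqrt{J^3/k_1}\le1$. The expected supremum over $u$ is thus at most $6$.

For any $N$ sample points, add the signs at each domain point and condition on the moduli of these sums. The moduli have expected Euclidean norm at most $\sqrt N$. Hence $\mathcal R_N\le6/\sqrt N$.

\emph{A bad ERM.} Let $x$ be uniform and $y=0$. A given point is missed by the sample with probability at least $e^{-J/2}$. By negative association \cite{dr}, the $2^J$ points with given first three coordinates are all sampled with probability at most $\exp(-2^Je^{-J/2})$. For large $N$, a union bound shows that with probability at least $1/2$ every such set contains a missed point. We can then choose $u^1,u^2,\dots$ in turn so that $h_u$ vanishes on the sample. It is an ERM, with risk $J/(2\lceil4N/J\rceil)\asymp(\log^2N)/N$. \qed
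\end{proof}

\section{Discussion and open problems}\label{disc}
Diversity improves the rate from $N^{-1/2}$ to $N^{-1}$ as the deficit falls from a constant to $1/N$. The results also show the limits of condition \eqref{div}. By Lemma \ref{geo}, a small deficit is possible only when the inputs lie in at most four small cells. By Theorem \ref{t3}(a), a deficit bounded away from zero changes the worst-case rate for ReLU networks by only a constant factor. Our lower bound lets the dimension grow, and we have not optimized constants.

One gap remains for the unclipped estimator. We have not shown that the term $\eps\lambda^2$ in Theorem \ref{t1} is necessary. Theorem \ref{t5} indicates that removing it requires more information about the networks than their Rademacher complexity.

\begin{OpenProblem}
What is the exact logarithmic factor for ERM over two-layer networks when $C_2$ is much smaller than $\eps B$?
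\end{OpenProblem}

Our bounds for deeper networks do not use diversity, which leaves a second question.

\begin{OpenProblem}
Does a small deficit in an inner layer of a deep network give a rate faster than $N^{-1/2}$?
\end{OpenProblem}

\end{document}
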